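# The Privacy Price of Attack Detection When the Monitor's Memory Can Be Stolen

Claude

*Autonomous unpublished manuscript*

***Abstract*—A long-running security monitor must remember what it saw, and its memory can be stolen. If only the final record is protected, an attack involving $\kappa$ users can be detected at a visibility $\mu$, the user-level Gaussian differential privacy parameter, of order $1/\kappa$. We determine the visibility needed when the guarantee covers the monitor's entire memory at any one time. The monitor runs for $N$ rounds, the $\kappa$ users are active together in at least $N_A$ of them, and the attacker otherwise schedules their activity freely. At fixed error probabilities the least visibility is, up to constant factors, $\sqrt{\min\{\kappa,\,1+\ln(N/N_A)\}}/\kappa$. The lower bound holds for every monitor, whatever its memory size and running time. Two explicit monitors match it. As $N/N_A\to\infty$, the error probabilities obey a relative-entropy bound of $\kappa\mu^2/2$, with the best possible constant, whereas group privacy allows $\kappa^2\mu^2/2$. For $\mu\le1$, long horizons and enough users, an attacker with impact $\kappa^\gamma$ therefore keeps an undetected impact of order $\mu^{-2\gamma}$ rather than $\mu^{-\gamma}$. The same price holds, up to constants, for pure pan-privacy against one intrusion.**

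***Index Terms*—Differential privacy, pan-privacy, group privacy, intrusion detection, hypothesis testing, dwell time.**

## I. Introduction

Monitoring data can reach the wrong hands while the monitor is still running. A privacy guarantee against theft or subpoena should therefore apply to whatever the monitor holds at that moment.

Mohammadi Ruzbahani [1] prices detection through the visibility $\mu$ of a monitoring record. An attack of salience $\kappa$ is missed with probability at least $\Phi(z_\alpha-\kappa\mu)$, where $\alpha$ is the false-alarm budget, $\Phi$ is the normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. One Gaussian release attains this ceiling, but it needs an exact statistic, which sits unprotected in memory until the release. The same paper analyzes independent noise in each of $N$ rounds. That design protects the memory, but an attack lasting $N_A$ rounds keeps only a salience of $\kappa\sqrt{N_A/N}$. The two answers can differ by a factor of $\sqrt N$, and it is left open what a monitor with protected memory can achieve.

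We show that the effective salience of the best such monitor is of order
$$\frac{\kappa}{\sqrt{\min\{\kappa,\ell\}}},\qquad \ell=1+\lceil\ln(N/N_A)\rceil. \tag{1}$$
A long horizon thus costs far less than independent noise suggests. It does, however, put the ceiling of [1] out of reach. In the limit, $\kappa$ users acting together are only as detectable as $\sqrt\kappa$ users, even though the monitor sees their joint activity in the clear.

The paper makes four contributions.

- We prove a detection ceiling for all monitors whose memory is private at each single time. It rests on a new entropy inequality for Markov kernels and on one random attack schedule that works against every monitor.
- We construct two monitors that match the ceiling up to constants at fixed error probabilities, for all $\kappa$, $N$ and $N_A$.
- We find the order of the worst-case undetected impact for $\mu\le1$. On long horizons the exponent in the power law of [1] doubles.
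- We extend the long-horizon square-root law, with a weaker constant, to isolated bursts, and we treat pure pan-privacy and repeated theft.

## II. Related work

Detection of attacks in differentially private releases is studied in [1]–[3], and optimal private tests of simple hypotheses in [4]. These works constrain the released output only. We use the Gaussian differential privacy (GDP) of Dong, Roth and Su [5].

Privacy of the internal state is pan-privacy, introduced by Dwork et al. [6], who also separate one intrusion from two. Mir et al. [7] and McGregor et al. [8] prove square-root lower bounds for counting distinct users by cutting the stream at one time. A single cut cannot give our bound. If only one known time and the end are protected, a noisy peak count for each of the two parts detects the attack at visibility $O(1/\kappa)$.

Amin, Joseph and Mao [9] and Cheu and Ullman [10] prove pan-private lower bounds for independent samples, one per user, with an unknown alternative in a large family. In our problem the compromised users and their behavior are known, and only the timing is not. Feldman et al. [11] obtain a $1/\sqrt N$ bound for one device whose state is read after every round. Cohen et al. [12] prove a logarithmic lower bound for threshold monitoring with a public alarm time. We know of no earlier result that gives (1). Table I places it among the neighboring models.

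**TABLE I. Visibility needed at fixed error probabilities**

| Protected object | Visibility | Source |
|---|---|---|
| Final record | $\Theta(1/\kappa)$ | [1] |
| Any one state | $\Theta(\sqrt{\min\{\kappa,\ell\}}/\kappa)$ | Theorem 2 |
| Any two consecutive states, $N_A=1$ | $\Omega(\sqrt{\ln N}/\kappa)$ | Proposition 3 |
| All states jointly | $\Omega(\sqrt{N/N_A}/\kappa)$ | Proposition 3 |

Several tools are borrowed. Our first monitor applies the resampling device of [6] to count levels, and the second tracks a soft maximum, as in [13]. The lower bound uses the variational formula for relative entropy in the form of [14]. Its key lemma is modeled on the firm nonexpansiveness of resolvents in Hilbert space [15]. Ergodic averaging over many scales is used in a related way for metric embeddings in [16].

## III. Model

### A. Monitoring

There are $n$ users and $N$ rounds. Telemetry is a sequence $y=(y_1,\dots,y_N)$, where $y_t$ has one entry per user, from a countable set. The distance $d(y,y')$ is the number of users whose entries differ in at least one round.

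A *monitor* draws a state $S_0$ independently of the data. In round $t$ it draws $S_t$ from a Markov kernel that depends on $t$, $S_{t-1}$ and $y_t$. The state spaces and kernels are arbitrary. Everything carried between rounds, including seeds and keys, belongs to the state. As in [6], an update is atomic.

**Definition 1 (Visibility of a monitor).** A monitor has visibility at most $\mu$ if $S_t$ is $\mu$-GDP for every $t$. That is, whenever $d(y,y')\le1$, every level-$\alpha$ test between the two laws of $S_t$ misses with probability at least $\Phi(z_\alpha-\mu)$, for all $\alpha$.

If $d(y,y')\le k$, the two laws $P,Q$ of $S_t$ are images of $\mathcal N(0,1)$ and $\mathcal N(k\mu,1)$ under a common kernel. This follows from group privacy and Blackwell's theorem [5, Ths. 2.14 and 2.10]. Hence
$$\mathrm{KL}(P\|Q)\le k^2\mu^2/2,\qquad \int (dP/dQ)^2\,dQ\le e^{k^2\mu^2}. \tag{2}$$

### B. Attacks

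Fix benign telemetry $x$ and a template $x^A$ that differs from $x$ in every entry. The attacker controls users $1,\dots,\kappa$. A *schedule* declares some of them *active* in each round. Active users take their entries from $x^A$, and all other entries come from $x$.

An *attack of salience $\kappa$ and dwell $N_A$*, where $1\le N_A\le N$, is a schedule in which all $\kappa$ users are active together in at least $N_A$ rounds. Its distance from $x$ is $\kappa$, in agreement with [1]. The defender knows everything except the schedule.

A detector is a randomized test on $S_N$. A monitor *achieves* $(\alpha,\beta)$ if some detector has false-alarm probability at most $\alpha$ at $x$ and misses every such attack with probability at most $\beta$. Throughout, $\alpha,\beta>0$ and $\alpha+\beta<1$. The *price* $\mu^*$ is the infimum of the visibilities of monitors that achieve $(\alpha,\beta)$. Put
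$$z=z_\alpha+z_\beta,\qquad \mathrm{kl}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

Let $c_t$ be the number of users whose entries in $y_t$ and $x_t$ differ. One user changes each $c_t$ by at most one. If only the final record were protected, the price would be $z/\kappa$, attained by adding standard normal noise to $\mu\max_tc_t$ [1, Prop. 1].

## IV. The price of detection

### A. Two monitors

Both monitors start from independent standard normal coordinates.

The *level monitor* has $n$ coordinates. In round $t$ it redraws coordinates $1,\dots,c_t$ independently from $\mathcal N(\mu,1)$ and keeps the others.

The *rate monitor* has a parameter $\theta>0$ and coordinates $i=1,\dots,\lceil\theta n\rceil$. With $a=\mu/(0.621\,\theta)$ and fresh standard normal variables $Z_{t,i}$, it sets
$$r_{t,i}=\exp(-e^{\theta c_t-i}/N),\qquad S_t(i)=r_{t,i}S_{t-1}(i)+a(1-r_{t,i})+\sqrt{1-r_{t,i}^2}\,Z_{t,i}. \tag{3}$$

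**Proposition 1 (Achievability).** *(i) Both monitors have visibility at most $\mu$, and their states are normal with identity covariance. (ii) An attack lowers no coordinate mean of $S_N$ and raises each of the first $k$ means by at least $\sigma$. Here $(\sigma,k)=(\mu,\kappa)$ for the level monitor and $(\sigma,k)=(\mu/\theta,\lfloor\theta\kappa-\ell\rfloor_+)$ for the rate monitor. (iii) At false-alarm probability $\alpha$, one of the two misses every attack with probability at most*
$$\Phi\Big(z_\alpha-\mu\max\Big\{\sqrt\kappa,\ \frac{\kappa}{2\sqrt\ell}\Big\}\Big).$$

*Proof:* Both updates preserve independence and unit variances. In the level monitor, coordinate $i$ has mean $\mu$ if $i\le\max_{s\le t}c_s$ and mean zero otherwise. One user changes at most one of these means. This gives (i) and (ii) for that monitor.

In the rate monitor, coordinate $i$ has mean $a[1-\exp(-e^{\lambda_t-i})]$, where
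$$\lambda_t=\ln\Big(N^{-1}\sum_{s\le t}e^{\theta c_s}\Big).$$
One user changes $\lambda_t$ by at most $\theta$. The derivative of the mean in $\lambda_t$ is $af(\lambda_t-i)$, with $f(h)=e^h\exp(-e^h)$. The function $f^2$ is unimodal, with integral $1/4$ and maximum $e^{-2}$. Therefore $\sum_if(\lambda-i)^2\le1/4+e^{-2}<0.621^2$, and the mean vector moves by at most $\mu$ in Euclidean norm.

Benign telemetry has $\lambda_N=0$. An attack has $\lambda_N\ge\max\{0,\theta\kappa-\ell+1\}$. For $1\le i\le\theta\kappa-\ell$, the mean thus rises by at least $a(e^{-1/e}-e^{-e})>0.626\,a>\mu/\theta$.

For (iii), threshold the normalized sum of the first $k$ coordinates, whose mean rises by at least $\sigma\sqrt k$. In the rate monitor take $\theta=2\ell/\kappa$. ∎

### B. An entropy inequality

Write $X(g)=\int g\,dX$ and $F_g(X,Y)=X(g)-Y(e^g-1)$. For probability measures and every bounded $g$,
$$F_g(X,Y)\le\mathrm{KL}(X\|Y). \tag{4}$$
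Fix $b>0$ and define the clipped divergence
$$D(X\|Y)=\sup_{|g|\le b}F_g(X,Y).$$
It is finite, nonnegative and convex in $Y$, and it vanishes when $X=Y$.

Geometric variables take values in $\{0,1,\dots\}$. For a Markov kernel $K$, let $R_u(K)=\mathbb EK^G$, where $G$ is geometric with mean $u$. Then
$$Y=XR_u(K)\quad\Longrightarrow\quad X=Y+u(Y-YK). \tag{5}$$

The lemma below replaces the triangle inequality behind group privacy. After a kernel has run for a random time, divergences add without a cross term.

**Lemma 1 (Additivity after averaging).** *For every $b>0$ and $\eta\in(0,1)$ there is $u\ge1$ with the following property. Put $v=(u+1)/\eta$. For all probability measures $P,A$ and every Markov kernel $K$, the measures $B=AR_u(K)$ and $M=PR_v(K)$ satisfy*
$$(1-\eta)D(P\|B)+\eta D(M\|B)\le D(PK\|A)+\mathrm{KL}(P\|M). \tag{6}$$

*Proof:* Let $\zeta(h)=h-1+e^{-h}$. It is positive except for a double zero at $0$. We can therefore choose $u\ge1$ such that $\eta\,\zeta(-h/\eta)\le u\,\zeta(h)$ for $|h|\le2b$.

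Let $m,q$ be densities of $M,B$. Let $g$ be $\ln(m/q)$ clipped to $[-b,b]$, with $g=0$ where both densities vanish, and write $F=F_g$. At each point, for every value $g'=g-h\in[-b,b]$,
$$(mg-qe^g)-(mg'-qe^{g'})=m\zeta(h)+(m-qe^g)(1-e^{-h})\ge m\zeta(h). \tag{7}$$
Indeed, $m>qe^g$ forces $g=b$ and $h\ge0$, while $m<qe^g$ forces $g=-b$ and $h\le0$.

Integrating (7) shows that $D(M\|B)=F(M,B)$. It also gives, for every function $g'=g-h$ bounded by $b$,
$$F_{g'}(P,B)\le F(P,B)+P(-h)-M(e^{-h}-1).$$
By (4),
$$D(P\|B)\le F(P,B)+\mathrm{KL}(P\|M). \tag{8}$$

Let $\mathbb E_X$ denote expectation over $s\sim X$ and $s'\sim K(s,\cdot)$, and put $\Delta=g(s)-g(s')$. Applying (7) at $s$ with $g'=g(s')$ and integrating gives
$$\mathbb E_M\Delta-(B-BK)(e^g)\ge\mathbb E_M\zeta(\Delta). \tag{9}$$
The two laws of $(s,s')$ started from $P$ and $M$ have relative entropy $\mathrm{KL}(P\|M)$. Apply (4) to them with the function $\Delta/\eta$. By the choice of $u$,
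$$\mathbb E_P\Delta\le\eta\,\mathrm{KL}(P\|M)+\mathbb E_M\Delta+u\,\mathbb E_M\zeta(\Delta). \tag{10}$$

Using (5) for $A$, and then (9) and (10),
$$\begin{aligned}D(PK\|A)\ge F(PK,A)&=F(P,B)-\mathbb E_P\Delta-u(B-BK)(e^g)\\&\ge F(P,B)-(u+1)\mathbb E_M\Delta-\eta\,\mathrm{KL}(P\|M).\end{aligned}$$
By (5) for $P$, we have $v\,\mathbb E_M\Delta=(P-M)(g)=F(P,B)-F(M,B)$. The last line therefore equals
$$(1-\eta)F(P,B)+\eta D(M\|B)-\eta\,\mathrm{KL}(P\|M).$$
Substituting (8) proves (6). ∎

### C. Detection ceiling

**Theorem 1 (Detection ceiling).** *For all $\alpha,\beta$ and $\varepsilon>0$ there is $C=C(\alpha,\beta,\varepsilon)$ such that the following holds. Let $L$ be an integer with $1\le L\le\kappa$ and $N\ge C^LN_A$. If a monitor of visibility at most $\mu$ achieves $(\alpha,\beta)$, then*
$$\mathrm{kl}(\alpha\|1-\beta)\le(1+\varepsilon)\,\frac{L\lceil\kappa/L\rceil^2\mu^2}{2}. \tag{11}$$
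*The bound also holds if $(x,x^A)$ is random and, for each schedule, the error constraints hold on average.*

The attacker splits its users into $L$ groups. It switches them on one after another at increasing speed, and then switches them off in reverse order after random waits. Lemma 1 shows that each group adds little more than its own divergence.

*Proof:* **Constants.** Choose $\delta>0$ so small that $p=(1-\beta)(1-3\delta)$ exceeds $\alpha$ and
$$\mathrm{kl}(\alpha\|1-\beta)\le\sqrt{1+\varepsilon}\;\mathrm{kl}(\alpha\|p).$$
Put $g_1=\ln(\alpha/p)<0$, $g_0=\ln[(1-\alpha)/(1-p)]>0$ and $b=\max\{g_0,-g_1\}$. Choose $\eta$ so that
$$\omega:=(1+\eta)^2/(1-\eta)^5\le\sqrt{1+\varepsilon},$$
and take $u,v$ from Lemma 1. Split the $\kappa$ users into $L$ groups of size at most $\lceil\kappa/L\rceil$, and put $\rho=\lceil\kappa/L\rceil^2\mu^2/2$.

**Removing the clock.** The letter $j\in\{0,\dots,L\}$ denotes a round in which exactly groups $1,\dots,j$ are active. Define a kernel $Q_j$ on pairs $(t,s)$ as follows. For $t<N$ it performs round $t+1$ with letter $j$ and increments $t$. For $t=N$ it restarts at $(0,S_0)$ with a fresh $S_0$.

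Let $\pi$ be the benign law of $(t,S_t)$, with $t$ uniform on $\{0,\dots,N\}$. For a word $w=w_1\cdots w_m$, put $\pi[w]=\pi Q_{w_1}\cdots Q_{w_m}$. For a random word, $\pi[w]$ denotes the mixture.

Under $\pi[w]$ the time $t$ is uniform. Given $t$, the state is the one produced by the last $t$ letters of $\cdots00w$. Align two words at their right ends and pad them with zeros on the left. If they prescribe different activity for at most $J$ groups, then (2) bounds the relative entropy of their laws by $\rho J^2$. For any coupling of two random words, convexity gives
$$\mathrm{KL}(\pi[w]\,\|\,\pi[w'])\le\rho\,\mathbb EJ^2. \tag{12}$$

**Switching on.** Let $G_1,\dots,G_L$ be independent geometric variables with means
$$m_j=(N_A/\delta)(v/\eta)^{L-j}.$$
Put $P_j=\pi[1^{G_1}2^{G_2}\cdots j^{G_j}]$ and $P_0=\pi$, where $j^G$ is a run of $G$ letters $j$. We claim that for $i\ge0$ and every random length $G$ of mean $v^{i+1}m_j$,
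$$\mathrm{KL}\big(P_{j-1}\,\|\,P_{j-1}\mathbb EQ_j^G\big)\le\rho\,(i+1)^2\frac{1+\eta}{(1-\eta)^2}. \tag{13}$$

To prove this, take $G$ independent of the $G_r$ and couple the words
$$1^{G_1}\cdots(j-1)^{G_{j-1}}\qquad\text{and}\qquad1^{G_1'}\cdots(j-1)^{G'_{j-1}}j^G$$
from right to left. Start with the offset $o_j=G$. For $r=j-1,\dots,1$, put $G_r'=G_r-o_{r+1}$ if this is nonnegative. Otherwise draw $G_r'$ afresh from the law of $G_r$. In both cases set $o_r=o_{r+1}+G_r'-G_r\ge0$.

By memorylessness, $G_r'$ has the law of $G_r$ conditionally on $G$ and the preceding steps. The second word therefore has the required law, and $\mathbb Eo_r=\mathbb EG$. Group $r<j$ has the same activity in both words when $o_r=0$, and a zero offset stays zero. Moreover,
$$\Pr(o_r>0)=\Pr(G_r<o_{r+1})\le\mathbb EG/m_r.$$
Take $J=1+\#\{r<j:o_r>0\}$. For $k\ge i+1$,
$$\Pr(J>k)\le v^{i+1}(\eta/v)^k\le\eta^k.$$
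Hence
$$\mathbb EJ^2\le(i+1)^2+\sum_{k\ge1}(2k+1)\eta^k\le(i+1)^2\frac{1+\eta}{(1-\eta)^2},$$
and (12) gives (13).

**Switching off.** Put $A_L=P_L$. We construct $A_{j-1}$ from $A_j$, for $j=L,\dots,1$, by appending a run of the letter $j$. Define
$$K_0=\mathbb EQ_j^{G_j},\qquad K_{i+1}=R_v(K_i),\qquad B_0=A_j,\qquad B_{i+1}=B_iR_u(K_i).$$
The kernel $K_i$ appends a run of mean length $v^im_j$. The law $B_{i+1}$ arises from $A_j$ by an independent run of mean length $um_j(1+v+\dots+v^i)\le v^{i+1}m_j$.

With $P=P_{j-1}$, Lemma 1 gives
$$(1-\eta)D(P\|B_{i+1})+\eta D(PK_{i+1}\|B_{i+1})\le D(PK_i\|B_i)+\mathrm{KL}(P\|PK_{i+1}).$$
Multiply by $\eta^i$ and sum over $i\ge0$. The terms $D(PK_i\|B_i)$ telescope, and $PK_0=P_j$. Set
$$A_{j-1}=\sum_{i\ge0}(1-\eta)\eta^iB_{i+1}.$$
Convexity, (13) and $\sum_i(i+1)^2\eta^i=(1+\eta)/(1-\eta)^3$ yield
$$D(P_{j-1}\|A_{j-1})\le D(P_j\|A_j)+\omega\rho.$$
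Since $D(P_L\|A_L)=0$,
$$D(\pi\|A_0)\le\omega L\rho. \tag{14}$$

**The word is usually an attack.** We have $A_0=\pi[w]$ for
$$w=1^{G_1}\cdots L^{G_L}\,L^{H_L}\cdots1^{H_1}.$$
Here $H_j$ is drawn by first choosing an index $I_j$ with $\Pr(I_j=i)=(1-\eta)\eta^i$. Given $I_j$, it has mean at most $v^{I_j+1}m_j$. The law of $w$ depends on neither the monitor nor $(x,x^A)$.

Choose an integer $k$ with $\eta^k\le\delta/2$, and put $C=2v^{k+1}/(\eta\delta^2)$. Each of the following events has probability at most $\delta$.

- $G_L<N_A$. Its probability is at most $N_A/m_L$.
- Some $I_j$ is at least $kL$. Its probability is at most $L(\delta/2)^L$.
- All $I_j$ are below $kL$, but $|w|>t$. The conditional mean of $|w|$ is at most $2Lm_1v^{kL}\le\delta C^LN_A\le\delta N$, and $t$ is uniform and independent of $w$.

Outside these events, the schedule continued benignly to round $N$ is an attack of salience $\kappa$ and dwell $N_A$.

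**Conclusion.** Let $\psi(t,s)$ be the alarm probability when the monitor is continued benignly from state $s$ at time $t$. Then $\pi(\psi)\le\alpha$ and $A_0(\psi)\ge p$. Use the function $\psi g_1+(1-\psi)g_0$ in (14). By convexity of the exponential,
$$\omega L\rho\ge\pi(\psi)g_1+(1-\pi(\psi))g_0+1-A_0(\psi)e^{g_1}-(1-A_0(\psi))e^{g_0}.$$
The right side decreases in $\pi(\psi)$ and increases in $A_0(\psi)$. At $(\alpha,p)$ it equals $\mathrm{kl}(\alpha\|p)$, which proves (11). The right side is also affine in the two probabilities, so the inequality can be averaged over $(x,x^A)$. ∎

The only consequence of privacy used in this proof is the relative-entropy bound in (2).

### D. The price

**Theorem 2 (Price of detection).** *(i) There is $c=c(\alpha,\beta)>0$ such that, for all $\kappa$, $N$ and $N_A$,*
$$c\,\frac{\sqrt{\min\{\kappa,\ell\}}}{\kappa}\le\mu^*\le2z\,\frac{\sqrt{\min\{\kappa,\ell\}}}{\kappa}. \tag{15}$$
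*(ii) For fixed $\kappa$, as $N/N_A\to\infty$,*
$$2\,\mathrm{kl}(\alpha\|1-\beta)\le\liminf\kappa(\mu^*)^2\le\limsup\kappa(\mu^*)^2\le z^2. \tag{16}$$
*The ratio of the two outer terms tends to $1-\alpha$ as $\beta\to0$.*

*Proof:* The upper bounds follow from Proposition 1.

(i) Take $C\ge e$ from Theorem 1 with $\varepsilon=1$, and let
$$L=\max\big\{1,\ \min\{\kappa,\lfloor\log_C(N/N_A)\rfloor\}\big\}.$$
Inequality (11) holds by Theorem 1 if $L>1$, and by (2) and data processing if $L=1$. Since $\lceil\kappa/L\rceil\le2\kappa/L$, it gives $\mathrm{kl}(\alpha\|1-\beta)\le4\kappa^2\mu^2/L$. Finally, $L\ge\min\{\kappa,\ell\}/(4\ln C)$.

(ii) Take $L=\kappa$ and let $\varepsilon\to0$. As $\beta\to0$, we have $\mathrm{kl}(\alpha\|1-\beta)\sim(1-\alpha)\ln(1/\beta)$ and $z^2\sim2\ln(1/\beta)$. ∎

By the last statement, the factor $1/2$ in (11) cannot be replaced by a smaller constant valid for all $\alpha$ and $\beta$.

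## V. Strategic attackers

As in [1], let the attacker choose its salience $\kappa\le n$ and gain $\kappa^\gamma$ if it is missed, where $\gamma>0$. It now also chooses a schedule of dwell $N_A$. The defender first commits to one monitor and one detector. Let $V$ be the infimum of the worst-case expected gain over pairs with visibility at most $\mu$ and false-alarm probability at most $\alpha<1/2$.

**Theorem 3 (Power law).** *Let $0<\mu\le1$, put $\kappa_0=\min\{\mu^{-2},\sqrt\ell/\mu\}$, and let $n\ge\kappa_0$. Then $V$ lies between two positive multiples of $\kappa_0^\gamma$, with constants that depend only on $\alpha$ and $\gamma$.*

*Proof:* For the lower bound, take $c\le1$ from Theorem 2 with $\beta=1/4$. If $\kappa<c^2\kappa_0$, the left side of (15) exceeds $\mu$, so some attack of salience $\kappa$ is missed with probability above $1/4$. When $c^2\kappa_0>1$, there is such an integer $\kappa\ge c^2\kappa_0/2$. Otherwise $\kappa_0\le c^{-2}$, and an attack of salience one is missed with probability at least $\Phi(z_\alpha-1)$.

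For the upper bound, use the level monitor if $\kappa_0=\mu^{-2}$ and the rate monitor with $\theta=\mu\sqrt\ell$ otherwise. In Proposition 1(ii), $\sigma$ then does not depend on $\kappa$, and $h:=\sigma^2k\ge\kappa/\kappa_0-2$. Put
$$w_i=\sigma(1+\sigma^2i)^{-3/4}/\sqrt2.$$
Comparison with an integral gives $\sum_iw_i^2\le1$. Standardize $\sum_iw_iS_N(i)$ under benign telemetry and threshold it at $z_\alpha$. An attack shifts this statistic by at least $h(1+h)^{-3/4}/\sqrt2$. For $\kappa\ge4\kappa_0$, the miss probability is therefore at most
$$\Phi\big(z_\alpha-\tfrac13(\kappa/2\kappa_0)^{1/4}\big).$$
Its product with $(\kappa/\kappa_0)^\gamma$ is bounded. Smaller attacks gain at most $(4\kappa_0)^\gamma$. ∎

The order $\mu^{-\gamma}$ of [1, Th. 3] is multiplied by $\ell^{\gamma/2}$ while $\ell\le\mu^{-2}$. Beyond that point it is $\mu^{-2\gamma}$, however long the monitor runs.

## VI. Extensions

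We vary the attack class, the privacy definition and the number of reads in turn.

The attack in Theorem 1 builds up and dies down gradually. The long-horizon square-root law does not depend on this shape. Call an attack a *burst* if all $\kappa$ users are active in $N_A$ consecutive rounds and none is active at any other time.

**Theorem 4 (Isolated bursts).** *For every $\kappa$ and $\varepsilon>0$ there is $N_0$ such that the following holds when $N\ge N_0N_A$. If a monitor has visibility at most $\mu$, and a detector with false-alarm probability at most $\alpha$ misses every burst with probability at most $\beta$, then*
$$1-\alpha-\beta\le\mu\sqrt{8\kappa}+\varepsilon.$$

*Proof:* Merge blocks of $N_A$ rounds and absorb any remaining benign rounds into the detector. We may thus assume $N_A=1$. We may also assume $\kappa\mu^2\le1$, since otherwise the claim is trivial. Use the words of Theorem 1 with $L=\kappa$.

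For laws $X,Y$ with densities $p,q$, and for $|g|\le1$, put
$$T(X,Y)=\int\frac{(p-q)^2}{p+q},\qquad T_g(X,Y)=\int\big[2g(p-q)-g^2(p+q)\big].$$
Then $2\,\mathrm{TV}^2\le T\le2\,\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance, and
$$T-T_g=\int(p+q)\Big(\frac{p-q}{p+q}-g\Big)^2. \tag{17}$$
In polar coordinates $(r,\phi)$ for $(\sqrt p,\sqrt q)$, the integrand is the square of $r(\cos2\phi-g)$, whose gradient has norm at most $\sqrt8$. Hence $\sqrt{T-T_g}$ is $\sqrt8$-Lipschitz in $(\sqrt p,\sqrt q)$ for the $L^2$ norm.

For a random word $U$, put $E(U)=T(\pi[U],\pi[\kappa U])$, where $\kappa U$ is $U$ preceded by the letter $\kappa$. Fix $\delta>0$.

*Claim.* For every random word $U'$ over $\{0,\dots,j\}$, with $j\ge1$, there is a random word $U$ over $\{0,\dots,j-1\}$ such that
$$E(U)\le E(U')+16\mu^2+6\delta. \tag{18}$$
The mean length grows by a factor bounded in terms of $\kappa$ and $\delta$.

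Let $K'$ be the kernel of $U'$. Let $K''$ be the kernel of the word obtained by replacing each $j$ in $U'$ with $j-1$, and put $K=(K'+K'')/2$. Write $X=\pi$, $Y=\pi[\kappa]$, $X_k=XR_k(K)$ and $Y_k=YR_k(K)$. Let $g_k$ maximize $T_g(X_k,Y_k)$, and let $\Delta$ be its increment over one step. By (17) and (5),
$$T_{g_k}(X,Y)=T(X_k,Y_k)+k\,(\mathbb E_{X_k}+\mathbb E_{Y_k})\Delta^2, \tag{19}$$
where the step uses $K$. Thus $\mathbb E_{X_k}\Delta^2\le2/k$.

By (2) and convexity, the law of any random word has a density with respect to $X_k$ whose second moment is at most $e^\kappa$. By Cauchy–Schwarz, one step of $K'$ or $K''$ from such a law has $\mathbb E|\Delta|\le2e^{\kappa/2}k^{-1/2}$. Applying that step to a pair of such laws therefore changes $T_{g_k}$ by at most
$$\xi(k)=16e^{\kappa/2}k^{-1/2}.$$

Fix $1=k_0<k_1<\cdots$ with $k_i\,\xi(k_{i+1})\le\delta$. Since $0\le T\le2$, some $i\le\lceil2/\delta\rceil$ satisfies
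$$T(X_{k_i},Y_{k_i})\le T(X_{k_{i+1}},Y_{k_{i+1}})+\delta.$$
Put $k=k_i$ and $g=g_{k_{i+1}}$. Let $U$ be the random word with kernel $R_k(K'')$, and put $(\tilde X,\tilde Y)=(\pi[U],\pi[\kappa U])$. The one-step bound shows that
$$T_g(X_k,Y_k),\qquad T_g(\tilde X,\tilde Y),\qquad T_g(XK',YK')$$
all lie within $\delta$ of $T_g(X,Y)$. It follows that $T_g(\tilde X,\tilde Y)\le E(U')+2\delta$. Together with (19) and the choice of $i$, it also follows that $T-T_g\le2\delta$ at $(X_k,Y_k)$.

The words behind $(X_k,Y_k)$ and $(\tilde X,\tilde Y)$ can be coupled to differ in user $j$ only. Since $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}$, (12) puts the two pairs of root densities within $L^2$ distance $\mu$. Hence, at $(\tilde X,\tilde Y)$,
$$T-T_g\le(\sqrt{2\delta}+\sqrt8\,\mu)^2\le4\delta+16\mu^2.$$
This proves the claim.

Start from $U=\kappa^G$, with $G$ geometric of mean $1/\delta$. The laws of $G$ and $G+1$ are within $\delta$ in total variation, so $E(U)\le2\delta$. After $\kappa$ applications of (18) we obtain a run $0^H$ with
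$$2\,\mathrm{TV}(\pi,\pi[\kappa0^H])^2\le16\kappa\mu^2+8\kappa\delta,$$
where $\mathbb EH$ is bounded in terms of $\kappa$ and $\delta$. The test $\psi$ from Theorem 1 shows that this distance is at least $1-\alpha-\beta-(1+\mathbb EH)/N$. Choose $\delta$ small and then $N_0$ large. ∎

The usual definition of pan-privacy also reveals the output. Call a monitor and its detector *$\epsilon$-pan-private* if, for every $t$, the pair consisting of $S_t$ and the alarm is $\epsilon$-differentially private at the user level [6].

**Proposition 2 (Pure pan-privacy).** *The infimum of the $\epsilon$ at which $(\alpha,\beta)$ can be achieved is of order $\sqrt{\min\{\kappa,\ell\}}/\kappa$, with constants depending only on $\alpha$ and $\beta$.*

*Proof:* Pure $\epsilon$-differential privacy gives $\mathrm{KL}\le k^2\epsilon^2/2$ for groups of $k$ users [17]. The lower bounds of Theorems 1 and 2 therefore hold with $\mu=\epsilon$.

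For the upper bound let $k=\min\{\kappa,\ell\}$ and $1\le i\le k$. If $k=\kappa$, put $r_{t,i}=\mathbf 1\{c_t<i\}$. Otherwise take $r_{t,i}$ from (3) with $\theta=2\ell/\kappa$. For an interval of rounds, let $\Pi_i=\prod_tr_{t,i}$. One user changes the vector $\Pi$ by at most $3k/\kappa$ in $\ell_1$ norm, using $\sum_if(\lambda-i)\le1+1/e$ in the second case. Over the full period, an attack lowers every $\Pi_i$ by at least $0.6$.

Keep $m$ independent signs for each $i$, initially uniform. In round $t$, retain each sign with probability $r_{t,i}$, and otherwise redraw it with mean $1/(2\sqrt k)$. Let $W$ be the final sum of all signs, divided by $\sqrt k$, plus standard logistic noise. Its variance is at most $m+4$, and an attack raises its mean by at least $0.3m$. By Chebyshev's inequality, a threshold on $W$ achieves $(\alpha,\beta)$ for some $m=m(\alpha,\beta)$.

The log-probability of either value of a sign is $k^{-1/2}$-Lipschitz in $\Pi_i$. The privacy loss of $S_t$ is thus at most $3m\sqrt k/\kappa$.

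Given $S_t$, the final signs are independent, and their probabilities are 1-Lipschitz in the products $\Pi_i$ over the remaining rounds. Flipping one sign changes the probability of either alarm value by a factor of at most $e^{2/\sqrt k}$. The logarithm of that probability is therefore Lipschitz in each sign probability, with constant $e^{2/\sqrt k}-1\le7/\sqrt k$. The total privacy loss is at most $24m\sqrt k/\kappa$. ∎

With one read, the price stays bounded as $N$ grows. With two it does not.

**Proposition 3 (Repeated reads).** *Let a monitor achieve $(\alpha,\beta)$. (i) If $N_A=1$ and every pair $(S_{t-1},S_t)$ is $\mu$-GDP, then $\kappa^2\mu^2\ge\ln[1+4(1-\alpha-\beta)^2N]$. (ii) If $(S_0,\dots,S_N)$ is $\mu$-GDP, then $\mathrm{kl}(\alpha\|1-\beta)\le\kappa^2\mu^2N_A/(2N)$.*

*Proof:* (i) Under benign telemetry, $\psi(t,S_t)$ is a martingale in $[0,1]$. Its increment in some round $t$ has mean zero and variance at most $1/(4N)$. Under a burst in round $t$, that increment has mean at least $1-\alpha-\beta$. Cauchy–Schwarz and (2) give $(1-\alpha-\beta)^2\le(e^{\kappa^2\mu^2}-1)/(4N)$.

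(ii) Let $e_t$ be the relative entropy of the benign transition in round $t$ with respect to the fully active one, averaged over the benign $S_{t-1}$. Apply the chain rule and (2) to the schedule that is always fully active. This gives $\sum_te_t\le\kappa^2\mu^2/2$. Now attack only in the $N_A$ rounds with the smallest $e_t$, and apply the chain rule and data processing. ∎

The right side of (ii) is the divergence that independent noise produces in [1, Prop. 3]. The dwell penalty found there is thus unavoidable when the whole history of the memory is exposed.

## VII. Numerical results

Table II evaluates the formulas at $\alpha=0.01$, $\beta=0.05$ and $N_A=1$. No simulation is involved.

**TABLE II. Sufficient and necessary visibility**

| $\kappa$ | Final record only | Level monitor, any $N$ | Rate monitor, $N=10^6$ | Lower bound, one read, $N\to\infty$ | Lower bound, all reads, $N=10^6$ |
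|---|---|---|---|---|---|
| 20 | 0.20 | 0.89 | 1.54 | 0.53 | 120 |
| 200 | 0.020 | 0.29 | 0.16 | 0.17 | 12 |
| 2000 | 0.0020 | 0.089 | 0.016 | 0.053 | 1.2 |

In the first scenario of [1], a campaign over twenty accounts is caught with probability $0.987$ at $\mu=0.23$. Here $\kappa\mu^2/2=0.529<\mathrm{kl}(0.01\|0.45)$. On a sufficiently long horizon, no monitor whose memory has this visibility can guarantee a detection probability of $0.45$. The constant $C$ in our proof is very large, so this last conclusion is asymptotic. The guarantees of the two monitors hold at every $N$.

## VIII. Implications

An assessment of a monitoring system should say whether its privacy parameter covers the release or the memory. At fixed error probabilities, the two prices differ by a factor of order $\sqrt{\min\{\kappa,\ell\}}$. This factor measures the value of trusted storage. Encrypting the state under a key held elsewhere, as in [11], gives a computational guarantee and lies outside Definition 1.

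The lower bound also limits estimation. An estimate of the peak count $\max_tc_t$ with error below $\kappa/2$ yields a detector. For $\epsilon\le1$ and enough users, every $\epsilon$-pan-private estimator that succeeds with probability $2/3$ therefore has worst-case error $\Omega(\min\{\epsilon^{-2},\sqrt{\ln N}/\epsilon\})$. A trusted curator needs only $O(1/\epsilon)$ for this statistic of sensitivity one.

## IX. Conclusion

When the memory of a monitor must be private at any one time and the attacker chooses its schedule, detection at fixed error probabilities costs a visibility of order $\sqrt{\min\{\kappa,\ell\}}/\kappa$. On long horizons, the evidence that a monitor is sure to retain about a group grows linearly in the size of the group, although group privacy would allow quadratic growth. The exact constant between the two ends of (16) remains open, as does the finite-horizon rate for monitors that need to catch only isolated bursts.
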